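\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gen}{\varepsilon_{\mathrm{gen}}}

\title{Characterizing Generalization in Federated Learning with Heterogeneous Data via Sharp Thresholds for Server Weight Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedSWA combines a cyclical local learning rate with the server step $\theta\leftarrow\theta+\alpha(v-\theta)$, where $v$ is the average client model. We determine how data heterogeneity $\sigma_g$ affects its generalization on smooth convex losses. Start at a population minimizer and run $T$ rounds of long local training on $m$ clients with $n$ samples each. The worst-case generalization error has three regimes. For $\alpha\le1$ it is $\mathcal O(T/mn)$ whatever the heterogeneity. For $1<\alpha<4/3$ it is $\Theta(\sigma_g^2T)$, up to sampling terms and until it reaches a constant, and removing this term takes exponentially many samples. For $\alpha>4/3$ it is $\Omega(1)$ after logarithmically many rounds, even with identically distributed clients. The middle regime rests on a structure theorem: every strict contraction of a bounded set is exactly one round of federated averaging, on two smooth convex clients that differ by a linear function. We also give an exact stability criterion for every local schedule and every linear time-invariant server rule, including heavy-ball and Nesterov momentum. Under long local training, every such rule that moves faster than plain averaging can overfit.
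\end{abstract}

\section{Introduction}

In federated learning (FL), clients take several gradient steps on private data and a server combines the resulting models \citep{mcmahan}. The client distributions usually differ, and test accuracy tends to fall as they move apart. Many remedies change the server step. The server may average weights over time, extrapolate, or add momentum \citep{hsu,fedexp,diloco}.

FedSWA \citep{liu} is one such method. Motivated by stochastic weight averaging \citep{swa} and Lookahead \citep{lookahead}, it restarts a decaying local learning rate in each round and moves the server model by $\alpha$ times the average client update. \citet{liu} bound its generalization error by uniform stability. They leave open how to remove the effect of heterogeneity from that error.

The size of this effect has not been known. In the bounds of \citet{liu} and \citet{sun}, heterogeneity is divided by the sample size. Since $\sigma_g$ need never exceed the Lipschitz constant $L$, it changes only the constant in the worst case. Moreover, the bound for FedSWA requires local learning rates of order $1/(KT)$, where $K$ is the number of local steps. Its proof takes $\alpha=1$, while the experiments use $\alpha=1.5$.

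We show that the answer changes at $\alpha=1$ and again at $\alpha=4/3$ (Table~\ref{tab:main}). Between these values, heterogeneity contributes an error that grows linearly with the number of rounds and is not divided by the sample size. To separate this from the effect of a poor initialization, we start the algorithm at a population minimizer. In our example the training risk then stays essentially optimal while the population risk rises round after round.

\begin{table}[t]
\centering
\caption{Worst-case generalization error of FedSWA with $L=\beta=1$ and constants depending on the local schedule. The last three rows summarize Theorem~\ref{thm:three}: long local training, a start at the optimum, and $T\gtrsim\log(mn)$. The third row also takes $T\le\min\{\sigma_g^{-2},n\sigma_g^2\}$.}
\label{tab:main}
\medskip
\begin{tabular}{llll}
\toprule
Source & Server step & Local learning rate & Generalization error\\
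\midrule
\citet{liu} & $\alpha=1$ & at most $1/(KT)$ & $\mathcal O((1+\sigma_g)/mn)$\\
This paper & $\alpha\le1$ & independent of $T$ & $\mathcal O(T/mn)$ for every $\sigma_g$\\
This paper & $1<\alpha<4/3$ & independent of $T$ & $\Theta(\sigma_g^2T)$\\
This paper & $\alpha>4/3$ & independent of $T$ & $\Omega(1)$ even for $\sigma_g=0$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions:}

\noindent\textbf{$\bullet$ The cost of heterogeneity.} We prove the three regimes of Table~\ref{tab:main}, with matching bounds in the middle one (Theorem~\ref{thm:three}). The lower bound $\sigma_g^2T$ holds for every linear server rule that is faster than plain averaging, and it survives averaging of the output weights (Theorem~\ref{thm:warm}).

\noindent\textbf{$\bullet$ An exact criterion for generalization.} We attach a number $\Lambda$ to the server rule and a number $\alpha_\star$ to the local schedule. If $\Lambda\le\alpha_\star$, the error is $\mathcal O(T/mn)$ under any heterogeneity. Otherwise it can be constant after $\mathcal O(\log mn)$ rounds (Theorem~\ref{thm:exact}).

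\noindent\textbf{$\bullet$ The structure of one round.} A round of FedAvg on convex clients is known to be nonexpansive. We prove a converse: long local training realizes every strict contraction (Theorem~\ref{thm:universal}).

\noindent\textbf{$\bullet$ A sharp threshold for optimization.} When the clients share a minimizer, every $\alpha\in[1,4/3)$ converges for all local schedules, and every $\alpha>4/3$ can diverge geometrically (Theorem~\ref{thm:opt}).

\section{Related work}

\noindent\textbf{$\bullet$ Server optimizers in FL:} \citet{khaled} analyze outer learning rates and momentum for identically distributed clients. Their guarantee for $\alpha>1$ requires $\beta\eta(1+(\alpha-1)K)\le1/4$, which lies inside our stable region. \citet{fedexp} and \citet{li} motivate extrapolation through projections and proximal steps. \citet{sharma} characterize mean-square stability of outer Nesterov momentum on random quadratics. These works concern optimization.

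\noindent\textbf{$\bullet$ Stability and generalization:} Uniform stability is due to \citet{bousquet}. It was applied to SGD by \citet{hardt}, to Lookahead by \citet{zhou}, and to FL by \citet{sun} and \citet{liu}. For a single machine, \citet{lei} give sufficient conditions for the stability of momentum. The closest lower bound is that of \citet{attia}, who show that Nesterov's method can be exponentially unstable along a descending trajectory. Our lower bounds are on the generalization error itself, and Theorems~\ref{thm:three} and~\ref{thm:warm} start at the optimum. \citet{boudou} study instability caused by non-affine aggregation, whereas all rules here are affine.

\noindent\textbf{$\bullet$ The round map of FedAvg:} \citet{charles} study when a round is a gradient step on a surrogate loss, and show that it need not be. Theorem~\ref{thm:universal} describes what it can be. Clients that differ only by a linear term also appear in the optimization lower bounds of \citet{patel}.

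\noindent\textbf{$\bullet$ Tools:} The number $\alpha_\star$ comes from the composition rule for averaged operators \citep{combettes}. Our stability proof is a form of the circle criterion \citep{zames,lessard}. We build losses by smooth convex interpolation \citep{taylor}, which \citet{goujaud} applied to rotating orbits of the heavy ball. Penalizing a direction that no training sample covers goes back to \citet{shalev} and \citet{feldman}. Steering gradient descent into such a direction, and storing the sample in the iterate, are ideas of \citet{amir} and \citet{schliserman}. Lemma~\ref{lem:path} adapts the continuous contraction in doubled dimension used by \citet{bezdek}. That convex gradient curves can spiral was shown by \citet{daniilidis}.

\section{Algorithms}

\subsection{Problem Setup}

Client $i\in[m]$ holds a sample $S_i$ of $n$ points from a distribution $\mathcal D_i$, and all $mn$ points are independent. For a loss $\ell(\theta;z)$, put
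\[
F_i(\theta)=\E_{z\sim\mathcal D_i}\ell(\theta;z),\qquad
F_{S_i}(\theta)=\frac1n\sum_{z\in S_i}\ell(\theta;z),\qquad
F=\frac1m\sum_iF_i,\qquad F_S=\frac1m\sum_iF_{S_i}.
\]

\subsection{The FedSWA Algorithm}

Fix local learning rates $\eta_0,\dots,\eta_{K-1}$, which are reused in every round. In round $t$ each client starts from $\theta^t_{i,0}=\theta_t$, and we set
\begin{equation}\label{eq:local}
\theta^t_{i,k+1}=\theta^t_{i,k}-\eta_k\nabla F_{S_i}(\theta^t_{i,k}),\qquad
v_t=\frac1m\sum_i\theta^t_{i,K},\qquad d_t=v_t-\theta_t .
\end{equation}
FedSWA takes $\theta_{t+1}=\theta_t+\alpha d_t$ with $\alpha>0$. \citet{liu} use a linearly decaying $\eta_k$. We allow any \emph{schedule} with $h_k:=\beta\eta_k\in(0,1]$, where $\beta$ is the smoothness constant. Unless stated otherwise, all clients participate and use full local batches. Two numbers summarize the schedule:
\begin{equation}\label{eq:alphastar}
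\tau=\sum_{k<K}h_k,\qquad
\alpha_\star=1+\Big(\sum_{k<K}\frac{h_k}{2-h_k}\Big)^{-1}\in\Big[1+\frac1\tau,\;1+\frac2\tau\Big].
\end{equation}
Local training is \emph{long} when $\tau$ is large.

\subsection{General Server Rules}

A \emph{server rule} is a real sequence $(w_j)_{j\ge0}$ with $\sum_j(j+1)|w_j|<\infty$ and \emph{speed} $a:=\sum_jw_j>0$. It updates
\begin{equation}\label{eq:server}
\theta_{t+1}=\theta_t+\sum_{j=0}^tw_jd_{t-j}.
\end{equation}
With $b_j=\sum_{l\ge j}w_l$, this is equivalent to $\theta_t=\theta_0+\sum_{l<t}(a-b_{t-l})d_l$. Define
\begin{equation}\label{eq:Lambda}
B(\omega)=a+2\sum_{j\ge1}b_j\cos(j\omega),\qquad \Lambda=\max_\omega B(\omega).
\end{equation}
If all $w_j$ are nonnegative, then $\Lambda=\sum_j(2j+1)w_j$. For FedSWA, $\Lambda=a=\alpha$.

\medskip\noindent\textbf{Compared with FedAvg.} The mean of $B$ is $a$. Hence $\Lambda\ge a$, with equality only when $w_j=0$ for all $j\ge1$. So FedAvg is the only rule with speed at least $1$ and $\Lambda\le1$.

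\section{FL Generalization via uniform stability}

\noindent\textbf{Excess risk decomposition.} For an output $\hat\theta$, let
\[
\gen(\hat\theta)=\E[F(\hat\theta)-F_S(\hat\theta)],\qquad
\varepsilon_{\mathrm{opt}}(\hat\theta)=\E[F_S(\hat\theta)-\min F_S].
\]
Then $\E F(\hat\theta)-\min F\le\gen+\varepsilon_{\mathrm{opt}}$.

\begin{lemma}[\citealp{bousquet,hardt}]\label{lem:stab}
Let $\ell$ be $L$-Lipschitz in $\theta$. Suppose that on any two datasets differing in one point, the outputs computed with the same internal randomness satisfy $\E\|\hat\theta-\hat\theta'\|\le\epsilon$. Then $|\gen(\hat\theta)|\le L\epsilon$.
\end{lemma}

The standard proof exchanges each point with an independent copy from the same distribution, so it applies to different $\mathcal D_i$. The converse fails, since an unstable algorithm may still generalize. Our lower bounds therefore estimate $F-F_S$ directly.

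\section{Theoretical Analysis}

\subsection{Generalization Error Analysis}

A \emph{problem} is a loss and a family of client distributions, in any finite dimension, satisfying the following assumptions.

\smallskip
\noindent\textbf{Assumption 1.} \emph{For every $z$, the function $\ell(\cdot;z)$ is convex and $\beta$-smooth.}

\noindent\textbf{Assumption 2.} \emph{For every $z$, the function $\ell(\cdot;z)$ is $L$-Lipschitz.}

\noindent\textbf{Assumption 3 (data heterogeneity).} \emph{For every $\theta$, $\frac1m\sum_i\|\nabla F_i(\theta)-\nabla F(\theta)\|^2\le\sigma_g^2$.}
\smallskip

Throughout, $c$ and $C$ are positive constants that depend only on the server rule and on $(h_k)$. They never depend on $m$, $n$, $T$, $\sigma_g$, $L$ or the dimension. Let $\mathcal E$ be the supremum of $\gen(\theta_T)$ over all problems in which $\theta_0$ minimizes $F$.

\begin{theorem}[Generalization Error of FedSWA]\label{thm:three}
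For every $\alpha>0$ there is $\tau_0(\alpha)$ such that the following holds for every schedule with $\tau>\tau_0(\alpha)$. Let $m$ be even and $T\ge C\log(mnT)$.
\begin{enumerate}
\item[(i)] If $\alpha\le1$, then $\displaystyle\mathcal E\le\frac{2\tau L^2T}{\beta mn}$ for every $\sigma_g$.
\item[(ii)] If $1<\alpha<4/3$, one may take $\tau_0=350\alpha/(\alpha-1)$, and
\[
\frac c\beta\min\{\sigma_g^2T,\,L^2\}\;\le\;\mathcal E\;\le\;\frac C\beta\Big(\sigma_g^2T+\frac{L^2T}{n}+\frac{L^2T^2}{mn}\Big).
\]
\item[(iii)] If $\alpha>4/3$, then $\displaystyle\mathcal E\ge\frac{L^2}{300\beta}$ for every $\sigma_g\ge0$. The example has $\mathcal D_1=\dots=\mathcal D_m$.
\end{enumerate}
\end{theorem}

Part (ii) gives $\mathcal E=\Theta(\sigma_g^2T/\beta)$ whenever $T\le\min\{L^2/\sigma_g^2,\;n\sigma_g^2/L^2\}$. In this regime overfitting needs both heterogeneity and extrapolation. For example, let $L=\beta=1$, $m=2$, $\alpha=1.1$, $T=n^{1/3}$ and $\sigma_g^2=n^{-1/3}$. Then $\mathcal E=\Theta(1)$ as $n\to\infty$. Setting $\sigma_g=0$ reduces it to $\mathcal O(n^{-1/3})$, and setting $\alpha=1$ reduces it to $\mathcal O(n^{-2/3})$. In part (iii), the differences between the clients' finite samples already supply enough heterogeneity.

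The lower bound in (ii) is a special case of the next theorem.

\begin{theorem}[Overfitting from the Optimum]\label{thm:warm}
Fix a server rule with $\Lambda>1$. There is $\tau_0$ such that the following holds for every schedule with $\tau>\tau_0$. For every even $m$, all $n$ and $T$, and every $\sigma_g>0$, there is a problem of dimension at most $CmnT$ with these properties.
\begin{enumerate}
\item[(a)] The point $\theta_0$ minimizes $F$, and each $F_i-F$ is linear.
\item[(b)] Let $C\log(mnT)\le t\le T$. Let $\hat\theta$ be a convex combination of $\theta_0,\dots,\theta_T$ with at least half of its weight on $\theta_t,\dots,\theta_T$. Then, for every sample $S$,
\[
F_S(\hat\theta)-\min F_S\le\frac{L^2}{\beta mn},
\]
while both $F(\hat\theta)-F_S(\hat\theta)$ and $F(\hat\theta)-\min F$ are at least $\frac c\beta\min\{\sigma_g^2t,L^2\}$.
\end{enumerate}
\end{theorem}

The sample size enters the lower bound only through the delay $C\log(mnT)$. To postpone overfitting beyond round $T$, one needs exponentially many samples in $T$. Part (b) covers last iterates and the running averages used by SWA.

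For a given schedule, whether short or long, we can locate the stable region exactly.

\begin{theorem}[Exact Criterion]\label{thm:exact}
Fix any server rule and any schedule.
\begin{enumerate}
\item[(i)] If $\Lambda\le\alpha_\star$, then for every problem, every $\theta_0$ and every fixed convex combination $\hat\theta$ of $\theta_0,\dots,\theta_T$,
\[
|\gen(\hat\theta)|\le\frac{2\Lambda\tau L^2T}{\beta mn}.
\]
This remains true with uniformly sampled client subsets and minibatches of any fixed sizes.
\item[(ii)] If $\Lambda>\alpha_\star$, $m$ is even, $\sigma_g>0$ and $T\ge C\log(mnT)$, then some problem of dimension at most $CmnT$ has
\[
\gen(\theta_T)\ge\frac c\beta\min\{\sigma_g^2T,L^2\}.
\]
\end{enumerate}
\end{theorem}

For these algorithms, a guarantee of order $\mathrm{poly}(T)/mn$ that holds under all heterogeneity therefore exists if and only if $\Lambda\le\alpha_\star$. By \eqref{eq:alphastar}, FedSWA is stable when $(\alpha-1)\tau\le1$. So the value of $\tau_0$ in Theorem~\ref{thm:three}(ii) is optimal up to an absolute constant.

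The example in Theorem~\ref{thm:exact}(ii) starts far from the optimum and uses the descent to sustain an oscillation. In Theorem~\ref{thm:warm}, client disagreement alone sustains it. The next result explains how this is possible.

\begin{theorem}[Every Contraction Is a Round]\label{thm:universal}
Let $X\subset\R^d$, and let $\Phi:X\to\R^d$ be $\rho$-Lipschitz with $\rho\in[1/2,1)$. Suppose that $X$ and $\Phi(X)$ lie in the ball of radius $R$ about the origin. Fix a schedule with $\tau\ge700/(1-\rho)$. There are a convex $\beta$-smooth function $F$ on $\R^d\times\R^d\times\R$ and a vector $g$ of norm $80R/\min_k\eta_k$ such that, for every $x\in X$:
\begin{enumerate}
\item[(a)] one round \eqref{eq:local} with the two client losses $F\pm\ip g\cdot$, started at $(x,0,0)$, has average $(\Phi(x),0,0)$;
\item[(b)] the point $(x,0,0)$ minimizes $F$.
\end{enumerate}
Conversely, every round on convex $\beta$-smooth clients is nonexpansive, and realizing $\Phi(x)=-\rho x$ on two or more points requires $\tau\ge(1+\rho)/(1-\rho)$.
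\end{theorem}

Thus, allowing auxiliary coordinates, the uniform limits of round maps on a bounded set are exactly the nonexpansive maps. This is so even for clients with the same curvature everywhere, and even on the set of global minimizers.

\subsection{Optimization Error Analysis}

\begin{theorem}[Optimization Error of FedSWA]\label{thm:opt}
Suppose that the $F_{S_i}$ are convex and $\beta$-smooth, not necessarily Lipschitz, and have a common minimizer $\theta^\star$.
\begin{enumerate}
\item[(i)] If $1\le\alpha<4/3$, then for every schedule,
\[
F_S\Big(\frac1T\sum_{t<T}v_t\Big)-\min F_S\le\frac{5\beta\|\theta_0-\theta^\star\|^2}{T}\max\Big\{\frac1\tau,\frac1{4-3\alpha}\Big\}.
\]
\item[(ii)] If $\alpha>4/3$, there are two such clients on $\R^4$, a point $\theta_0$ and a number $\tau_0$ such that $\|\theta_t\|$ grows geometrically for every schedule with $\tau>\tau_0$.
\end{enumerate}
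\end{theorem}

On quadratic clients every $\alpha<2$ is safe, because the linear part of a round is a symmetric matrix with spectrum in $[0,1]$. The threshold $4/3$ therefore cannot be seen in quadratic models.

\section{Worked Examples}

The table evaluates Theorem~\ref{thm:exact} for common server rules, with gradient steps on the clients and momentum parameter $\mu$.

\begin{center}
\begin{tabular}{llll}
\toprule
Server rule & $w_j$ & $\Lambda$ & Example\\
\midrule
FedSWA & $\alpha\mathbf 1_{j=0}$ & $\alpha$ & $1.5$ at $\alpha=1.5$\\[2pt]
Heavy ball & $\alpha\mu^j$ & $\alpha\frac{1+\mu}{(1-\mu)^2}$ & $190$ at $\alpha=1$, $\mu=0.9$\\[4pt]
Nesterov & $\alpha(\mathbf 1_{j=0}+\mu^{j+1})$ & $\alpha+\alpha\mu\frac{1+\mu}{(1-\mu)^2}$ & $120.4$ at $\alpha=0.7$, $\mu=0.9$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Impact of the local schedule.} \citet{liu} use $\alpha=1.5$, $K=50$ and $\eta_k=\eta_0(1-0.9k/K)$. The criterion is $\sum_kh_k/(2-h_k)\le2$, which holds up to $\beta\eta_0\approx0.136$. For a constant schedule it holds up to $\beta\eta_0=1/13$. So decay permits a larger initial learning rate. For fixed $K$ and $\tau$, however, Jensen's inequality shows that the constant schedule has the largest $\alpha_\star$.

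\section{Conclusion}

For smooth convex losses, the server rule decides how heterogeneity affects generalization. Heterogeneity does not affect the $\mathcal O(T/mn)$ guarantee when $\Lambda\le\alpha_\star$. Under long local training and mild extrapolation it costs $\Theta(\sigma_g^2T)$, and beyond $\alpha=4/3$ sampling alone causes a constant error.

These are worst-case statements, and they do not predict the accuracy of a particular network. The lower bounds use full participation, full local batches and high dimension. The dimension is exponential in Theorem~\ref{thm:three}(iii). We have not optimized the dependence of the constants on the schedule. The endpoint $\alpha=4/3$, adaptive or time-varying server rules, and the control variables of FedMoSWA are not covered.

\appendix

\section{Main Lemmas}

Replacing $\ell(\theta;z)$ by $\beta L^{-2}\ell(L\theta/\beta;z)$, we take $\beta=L=1$ and $\eta_k=h_k$ in all proofs. We write $N=mn$, $h_{\min}=\min_kh_k$ and $\|w\|_1=\sum_j|w_j|$. Standard basis vectors are denoted by $e_j$.

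Theorem~\ref{thm:three}(i) is a case of Theorem~\ref{thm:exact}(i), which is proved in Appendix~\ref{app:stable}. Theorem~\ref{thm:three}(ii) is proved in Appendices~\ref{app:upper} and~\ref{app:lower}, and Theorem~\ref{thm:three}(iii) in Appendix~\ref{app:iid}.

\begin{lemma}[One round]\label{lem:round}
Run one round from two points with difference $x$, using the same clients and minibatches. Let $y$ be the difference between the two updates. Then $2\ip xy+\alpha_\star\|y\|^2\le0$. Moreover, each local step is nonexpansive.
\end{lemma}

\begin{proof}
On one client, let $x_k$ be the difference of the local iterates and $\delta_k=x_{k+1}-x_k$. Cocoercivity of the gradient gives $\ip{x_k}{\delta_k}\le-\|\delta_k\|^2/h_k$, so
\[
\|x_{k+1}\|^2\le\|x_k\|^2-\frac{2-h_k}{h_k}\|\delta_k\|^2 .
\]
Let $\delta=\sum_k\delta_k$. Summing and applying Cauchy--Schwarz gives $\|x+\delta\|^2\le\|x\|^2-(\alpha_\star-1)\|\delta\|^2$. This is the claimed inequality for $\delta$. It is convex in $\delta$, so it holds for the average over clients.
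\end{proof}

Fix $\beta'\in[1/2,1)$. For two position--gradient pairs $(P,G)$ and $(P',G')$, define
\[
I=\tfrac12\ip{G'}{P'}+\tfrac12\ip GP-\ip G{P'}-\tfrac1{2\beta'}\|G'-G\|^2 .
\]

\begin{lemma}[Interpolation; see \citealp{taylor}]\label{lem:interp}
Let $(P_j,G_j)$ be a family of pairs with $\|G_j\|\le\Gamma$, such that $I\ge0$ for any two of them in either order. Then there is a convex, $\beta'$-smooth, $\Gamma$-Lipschitz function $M$ with $\nabla M(P_j)=G_j$ and $M(P_j)=\frac12\ip{G_j}{P_j}$ for all $j$.
\end{lemma}

\begin{proof}
Put $Y_j=P_j-G_j/\beta'$ and
\[
f(y)=\sup_j\Big\{\tfrac12\ip{G_j}{P_j}-\tfrac1{2\beta'}\|G_j\|^2+\ip{G_j}{y-Y_j}\Big\}.
\]
The hypothesis says that index $j$ attains the supremum at $y=Y_j$. So $f$ is finite, convex and $\Gamma$-Lipschitz, and $G_j\in\partial f(Y_j)$. Let $M(x)=\min_y\{f(y)+\frac{\beta'}2\|x-y\|^2\}$ be its Moreau envelope. At $x=P_j$ the minimizer is $Y_j$, which gives the stated value and gradient.
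\end{proof}

We use three immediate properties of $I$.
\begin{enumerate}
\item[(I1)] It is a quadratic form, and it is additive over orthogonal blocks of coordinates. It vanishes if the two pairs coincide or if $G=G'=0$.
\item[(I2)] If $\ip G{P'}=\ip{G'}P$, then $I=\frac12\ip{G'-G}{P'-P}-\frac1{2\beta'}\|G'-G\|^2$.
\item[(I3)] If $G=\kappa P$ and $G'=\kappa P'$ with $0<\kappa\le1/4$, then $I\ge\frac\kappa4\|P'-P\|^2$.
\end{enumerate}

By (I3), a coordinate that takes different values at different steps creates slack in $I$. We call such a coordinate a clock. For $0<\kappa\le\kappa_0:=1/(4+4\tau)$, let
\[
\Pi_k=\prod_{l<k}(1-\kappa h_l)\in[3/4,1],\qquad \chi_k=(1-\Pi_k)/\kappa,\qquad\text{so that}\quad\chi_{k+1}-\chi_k=h_k\Pi_k .
\]
The first $k$ local steps with gradient $x\mapsto\kappa x-g$ take $x$ to $\Pi_kx+\chi_kg$. We call $g$ the \emph{force}, and write $\chi^0_k$ for $\chi_k$ when $\kappa=\kappa_0$.

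\begin{lemma}[Clocks]\label{lem:clock}
\emph{(a)} For $s=\pm1$ and $0\le k<K$, the value $s\zeta\chi^0_k$ depends only on $\zeta>0$ and the \emph{label} $sk$. Values with different labels are at least $\zeta h_{\min}/2$ apart.

\emph{(b)} Let $r_t$ be the server iterates on the scalar loss $\frac\kappa2r^2-r$, with $r_0=0$. There are constants $t_0\ge1$ and $c_0\le\kappa_0$ such that, for $\kappa=c_0/T$ and $t\le T$, we have $\kappa|r_t|\le1/4$, and $r_t-r_{t'}\ge\tau a/8$ whenever $t\ge t_0$ and $t'<t$.
\end{lemma}

\begin{proof}
Part (a) follows from $\chi^0_0=0$ and $\chi^0_{k+1}-\chi^0_k\ge h_k/2$. For (b), we have
\[
r_{t+1}-r_t=\chi_K\sum_{j\le t}w_j(1-\kappa r_{t-j}),\qquad \tau/2\le\chi_K\le\tau .
\]
Choose $c_0\le\kappa_0$ with $2\tau\|w\|_1c_0\le a/(4\|w\|_1)$. Induction gives $|r_t|\le2\tau\|w\|_1t$, and hence $\kappa|r_t|\le a/(4\|w\|_1)\le1/4$, for $t\le T$. From some fixed round on, $\sum_{j\le t}w_j\ge a/2$, so every increment is at least $\tau a/8$. The values before that round are bounded independently of $T$. A fixed number of further increments therefore exceeds all of them by $\tau a/8$.
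\end{proof}

The next lemma moves $x$ to $y$ along a path that meets the interpolation condition at every step.

\begin{lemma}[Local path]\label{lem:path}
Let $\rho\in[1/2,1)$ and $\tau\ge700/(1-\rho)$. There are real $2\times2$ matrices $P_0,\dots,P_K$ with the following properties. Put $G_k=(P_k-P_{k+1})/h_k$, and let these matrices act on $\mathcal H^2$ for any real Hilbert space $\mathcal H$.
\begin{enumerate}
\item[(a)] $P_0(x,y)=(x,0)$, $G_0=0$, and the first component of $P_K(x,y)$ is $y$.
\item[(b)] The bilinear form $\ip{G_k(x,y)}{P_k(x',y')}$ is symmetric.
\item[(c)] With $R_0=\max\{\|x\|,\|y\|/\rho\}$, we have $\|P_k(x,y)\|\le R_0$ and $\|G_k(x,y)\|\le6R_0/\tau$.
\item[(d)] If $\|y\|\le\rho\|x\|$ and $1\le k<K$, then $\frac12\ip{G_k(x,y)}{P_k(x,y)}-\|G_k(x,y)\|^2\ge\|x\|^2/\tau^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\frac13\ln(1/\rho)$ and $\phi_1=\arcsin e^{-\delta}$. Then $(1-\rho)/3\le\delta\le1/4$, $\phi_1\ge\pi/4$ and $\cos\phi_1\ge\sqrt\delta\ge2\delta$. With $\phi=(p-1)\phi_1$, define the continuous path
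\[
P(p)=e^{-\delta p}\cdot
\begin{cases}
\big(\cos(\pi p/2)\,x,\ \sin(\pi p/2)\,x\big),&0\le p\le1,\\
\big(\sin\phi\;y/\rho,\ \cos\phi\;x\big),&1\le p\le2.
\end{cases}
\]
The first component of $P(2)$ is $e^{-3\delta}y/\rho=y$. Also $\|P(p)\|\le R_0$ and $\|P'(p)\|\le2R_0$.

Split the steps $1,\dots,K-1$ into two consecutive groups whose sums $\tau_1,\tau_2$ of $h_k$ are both at least $\tau/3$. This is possible because $h_k\le1$ and $\tau\ge6$. Set $p_0=p_1=0$, and $p_{k+1}=p_k+h_k/\tau_j$ for $k$ in group $j$. Let $P_k(x,y)=P(p_k)$. Then (a) and (c) hold. Each step lies within one piece of the path. So the form in (b) is a linear combination of $\ip x{x'}$ and $\ip y{y'}$, and it is symmetric.

For (d), let $X=\|x\|^2$ and $Y=\|y\|^2/\rho^2\le X$. On the second piece,
\[
-\frac{d}{dp}\|P\|^2=2e^{-2\delta p}\big[\delta X+(X-Y)\sin\phi\,(\phi_1\cos\phi-\delta\sin\phi)\big].
\]
The bracket is at least $\delta X$, because $\phi_1\cos\phi_1\ge\delta$. On the first piece the same formula holds with bracket $\delta X$. Since $e^{-4\delta}\ge1/3$, the squared norm decreases at rate at least $2\delta X/3$ throughout. Suppressing the argument $(x,y)$,
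\[
\ip{G_k}{P_k}\ge\frac{\|P_k\|^2-\|P_{k+1}\|^2}{2h_k}\ge\frac{\delta X}{3\tau}\ge\frac{700X}{9\tau^2}.
\]
Together with $\|G_k\|^2\le36X/\tau^2$, this proves (d).
\end{proof}

Below, $J_s(x_1,x_2)=(x_1,sx_2)$ for $s=\pm1$.

\section{Proof of Theorem~\ref{thm:universal}}

Let $\beta'=1/2$ and $\zeta=80R/h_{\min}$. For $x\in X$, $s=\pm1$ and $0\le k<K$, prescribe the position and gradient
\[
\big(J_sP_k(x,\Phi(x)),\ s\zeta\chi^0_k\big),\qquad\big(J_sG_k(x,\Phi(x)),\ \kappa_0s\zeta\chi^0_k\big).
\]
We check that $I\ge0$ for any two of these pairs. If both have label $0$, both gradients vanish. If they have the same nonzero label, apply (I2) and Lemma~\ref{lem:path}(b,d) to $(x-x',\Phi(x)-\Phi(x'))$.

Suppose the labels differ. In the first $2d$ coordinates, positions have norm at most $2R$ and gradients at most $12R/\tau$. These coordinates contribute at least $-48R^2/\tau-576R^2/\tau^2\ge-49R^2/\tau$. By (I3) and Lemma~\ref{lem:clock}(a), the last coordinate contributes at least $\zeta^2h_{\min}^2/(128\tau)=50R^2/\tau$.

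Let $F$ be the function given by Lemma~\ref{lem:interp}, and let $g=\zeta e_{2d+1}$. Started at $(x,0,0)$, the client with loss $F-s\ip g\cdot$ visits the prescribed positions and ends at $(J_sP_K(x,\Phi(x)),s\zeta\chi^0_K)$. Averaging over $s$ cancels the last $d+1$ coordinates and leaves $(\Phi(x),0,0)$. Also $\nabla F(x,0,0)=0$, which gives (b).

The converse follows from Lemma~\ref{lem:round}. For $\Phi(x)=-\rho x$ that lemma gives $\alpha_\star\le2/(1+\rho)$, while $\alpha_\star\ge1+1/\tau$. \qed

\section{Upper Bounds}

\subsection{Generalization Analysis for $\Lambda\le\alpha_\star$}\label{app:stable}

We prove Theorem~\ref{thm:exact}(i). Run the algorithm on two datasets that differ in one point, with the same sampling. Put $x_t=\theta_t-\theta'_t$ and $y_t=d_t-d'_t$. Suppose that $m'$ clients participate and minibatches have size $n'$.

First start both datasets from the same point $\theta'_t$. Local steps on a common loss are nonexpansive, so the two updates differ by at most
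\[
\epsilon_t=\frac2{m'n'}\sum_kh_k\,\mathbf 1\{\text{step $k$ of round $t$ uses the changed point}\},\qquad\E\epsilon_t=\frac{2\tau}N .
\]
Lemma~\ref{lem:round} accounts for the different starting points. Since $0<\Lambda\le\alpha_\star$, we get
\begin{equation}\label{eq:sector}
\|x_t+\Lambda y_t\|\le\|x_t\|+\Lambda\epsilon_t .
\end{equation}

For \emph{any} vectors $y_0,\dots,y_T$, with $x_t=\sum_{l<t}(a-b_{t-l})y_l$, expanding both sides shows that
\[
\frac1\Lambda\sum_{t\le T}\big(\|x_t+\Lambda y_t\|^2-\|x_t\|^2\big)
=a\Big\|\sum_{t\le T}y_t\Big\|^2+\frac1{2\pi}\int_0^{2\pi}(\Lambda-B(\omega))\Big\|\sum_{t\le T}y_te^{\ii t\omega}\Big\|^2d\omega .
\]
The right side is nonnegative. Use the actual $y_0,\dots,y_{T-1}$ and take $y_T=-x_T/\Lambda$. With \eqref{eq:sector}, this gives
\[
\|x_T\|^2\le\sum_{t<T}\big(2\Lambda\epsilon_t\|x_t\|+\Lambda^2\epsilon_t^2\big).
\]
Induction on $T$ yields $\|x_T\|\le\Lambda\sum_{t<T}\epsilon_t$. Hence $\E\|x_t\|\le2\Lambda\tau T/N$ for all $t\le T$, and Lemma~\ref{lem:stab} applies. \qed

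\subsection{Analysis of FedSWA for $1\le\alpha<4/3$}\label{app:upper}

A gradient step $x\mapsto x^+$ of size $h\le1$ on a convex $1$-smooth function $f$ satisfies, for every $u$,
\[
f(x^+)-f(u)\le\ip{\nabla f(x)}{x^+-u}+\frac{\|x^+-x\|^2}{2h}=\frac{\|x-u\|^2-\|x^+-u\|^2}{2h}.
\]
In particular $f$ does not increase. Summing over a round, the endpoint $y_{i,t}=\theta^t_{i,K}$ satisfies
\begin{equation}\label{eq:evi}
2\tau\big(F_{S_i}(y_{i,t})-F_{S_i}(u)\big)\le\|\theta_t-u\|^2-\|y_{i,t}-u\|^2 .
\end{equation}
Place a reference point at the origin. Let $D=\|\theta_0\|$ and $\delta=\alpha-1$, and define
\[
\phi_t=\frac{2\tau}m\sum_i\big(F_{S_i}(y_{i,t})-F_{S_i}(0)\big),\qquad E_t=\frac1m\sum_i\|y_{i,t}-v_t\|^2 .
\]
Averaging \eqref{eq:evi} with $u=0$ gives $\phi_t\le\|\theta_t\|^2-\|v_t\|^2-E_t$. Since $\theta_{t+1}=\theta_t+\alpha d_t$,
\begin{equation}\label{eq:first}
\frac{\|\theta_{t+1}\|^2-\|\theta_t\|^2}\alpha=\|v_t\|^2-\|\theta_t\|^2+\delta\|d_t\|^2\le-\phi_t-E_t+\delta\|d_t\|^2 .
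\end{equation}
Next take $u=y_{i,t-1}$, the client's own previous endpoint. Using $\theta_t-v_{t-1}=\delta d_{t-1}$ and Jensen's inequality,
\begin{equation}\label{eq:second}
\phi_t-\phi_{t-1}\le E_{t-1}+\|\delta d_{t-1}\|^2-\|d_t+\delta d_{t-1}\|^2\le E_{t-1}-(1-\delta)\|d_t\|^2+\delta\|d_{t-1}\|^2 .
\end{equation}
Summing \eqref{eq:second} over $1\le t<T$ gives
\[
(1-2\delta)\sum_{t<T}\|d_t\|^2\le\phi_0+\|d_0\|^2-\phi_{T-1}+\sum_{t<T}E_t .
\]
Here $\phi_0+\|d_0\|^2\le2D^2+2D\|v_0\|$. Let $q=\delta/(1-2\delta)$, so that $1-q\ge4-3\alpha>0$. Substituting into the sum of \eqref{eq:first} yields
\begin{equation}\label{eq:master}
\frac{\|\theta_T\|^2}\alpha+\sum_{t<T}\big(\phi_t+(1-q)E_t\big)+q\phi_{T-1}\le3D^2+2D\|v_0\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
Let the origin be the common minimizer. Then $\phi_t\ge0$ and $\|v_0\|\le D$, so the sum in \eqref{eq:master} is at most $5D^2$. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$, and hence $f(v)\le2f(y)+\|v-y\|^2$. Therefore $F_S(v_t)-\min F_S\le\phi_t/\tau+E_t$. Sum over $t$ and use convexity.
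\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:three}(ii)]
Let the origin minimize $F$. Put $g=\nabla F_S(0)$, $\hat\sigma^2=\frac1m\sum_i\|\nabla F_{S_i}(0)\|^2$ and $R=\max_{t\le T}\|\theta_t\|$. By independence, $\E\|g\|^2\le1/N$ and $\E\hat\sigma^2\le\sigma_g^2+1/n$.

The point $v_t$ lies between $\theta_t$ and $\theta_{t+1}$, so $\|v_t\|\le R$ for $t<T$. Convexity gives $-\phi_t\le2\tau(\|g\|R+\hat\sigma\sqrt{E_t})$. Insert this into \eqref{eq:master} at each horizon up to $T$, and use $4\tau\hat\sigma\sqrt{E_t}-(1-q)E_t\le4\tau^2\hat\sigma^2/(1-q)$. We obtain
\[
\tfrac34R^2\le5DR+4\tau T\|g\|R+\frac{4\tau^2\hat\sigma^2T}{4-3\alpha}.
\]
Solving for $R$ and taking expectations,
\[
\E R^2\le90\Big(D^2+\frac{\tau^2T^2}N+\frac{\tau^2T}{4-3\alpha}\Big(\sigma_g^2+\frac1n\Big)\Big).
\]
Finally, $F(\theta_T)-F(0)\le R^2/2$, $F_S(0)-F_S(\theta_T)\le\|g\|R$ and $\E F_S(0)=F(0)$. Hence $\gen(\theta_T)\le\E R^2+1/(2N)$. The theorem is the case $D=0$.
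\end{proof}

\section{Lower Bounds: Theorems~\ref{thm:warm} and~\ref{thm:exact}(ii)}\label{app:lower}

We prove both results together. The \emph{warm case} is Theorem~\ref{thm:warm}, and the \emph{cold case} is Theorem~\ref{thm:exact}(ii). We first find an oscillation that the algorithm can sustain. We then start it at a tiny amplitude, in a direction that identifies the training sample, and let it grow. At full amplitude it writes that direction into a new memory slot in every round. The loss penalizes these slots only on unseen data.

\subsection{Steady orbits}

A \emph{steady orbit} consists of bounded families $\psi_t$ and $\bar P^s_{t,k}$ in a real Hilbert space, indexed by $t\in\mathbb Z$, $0\le k\le K$ and $s=\pm1$, such that
\begin{equation}\label{eq:steady}
\bar P^s_{t,0}=\sum_{j\ge0}w_j\psi_{t-j},\qquad
\tfrac12\big(\bar P^+_{t,K}+\bar P^-_{t,K}\big)-\bar P^s_{t,0}=\psi_{t+1}-\psi_t .
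\end{equation}
Put $\bar G^s_{t,k}=(\bar P^s_{t,k}-\bar P^s_{t,k+1})/h_k$. In both orbits below, $\bar G^s_{t,0}$ does not depend on $s$. For Euclidean vectors $u,u'$, let $\bar I$ be the value of $I$ on the pairs $(u\otimes\bar P^s_{t,k},u\otimes\bar G^s_{t,k})$ and $(u'\otimes\bar P^s_{t',k},u'\otimes\bar G^s_{t',k})$.

Let $W(\omega)=\sum_jw_je^{-\ii j\omega}$ and $U(\omega)=e^{\ii\omega}-1$. Since $w_j=b_j-b_{j+1}$, we have $W=a-U\sum_{j\ge1}b_je^{-\ii j\omega}$. Hence
\begin{equation}\label{eq:freq}
2\operatorname{Re}(W\overline U)=-B|U|^2,\qquad|W+U|^2=|W|^2-(B-1)|U|^2 .
\end{equation}

\noindent\textbf{Warm case.} Since $\Lambda>1$, \eqref{eq:freq} gives $\rho\in[1/2,1)$ and a closed interval $\Omega\subset(0,\pi)$ of positive length on which $|W+U|<\rho|W|$. Set $\tau_0=700/(1-\rho)$. For FedSWA with $1<\alpha<4/3$, the ratio $|W+U|/|W|$ tends to $(2-\alpha)/\alpha$ as $\omega\to\pi$. So in that case every $\tau>350\alpha/(\alpha-1)$ is admissible.

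Let $\mathcal H=L^2(\Omega;\mathbb C)$, with the uniform probability measure, viewed as a real Hilbert space. Let $\bar x_t(\omega)=e^{\ii t\omega}$, and let $\Phi$ be multiplication by $(W+U)/W$. Then $\|\Phi\|\le\rho$ and $\|\bar x_t\|=1$. For $t\ne t'$ and $y=(t-t')|\Omega|/2$, we have $|\ip{\bar x_t}{\bar x_{t'}}|\le|\sin y|/|y|\le1-c$. Set
\[
\psi_t=(\bar x_t/W,\,0),\qquad\bar P^s_{t,k}=J_sP_k(\bar x_t,\Phi\bar x_t),\qquad\beta'=1/2 .
\]
Lemma~\ref{lem:path} gives \eqref{eq:steady}. Applying that lemma in the tensor product space, together with (I2), gives
\begin{equation}\label{eq:warmslack}
\bar G^s_{t,0}=0,\qquad\bar I\ge\tau^{-2}\|u\otimes\bar x_t-u'\otimes\bar x_{t'}\|^2\quad\text{for }1\le k<K .
\end{equation}

\noindent\textbf{Cold case.} Fix $\omega\in(0,\pi)$ with $B(\omega)>\alpha_\star$. Let $q_k=(\alpha_\star-1)h_k/(2-h_k)$ and $Q_k=\sum_{l<k}q_l$, so that $Q_K=1$. Define
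\[
g_k=-q_k\operatorname{Re}\big((W+Q_kU)\overline U\big)-q_k^2|U|^2/h_k,\qquad\bar g=\frac1K\sum_{k<K}g_k .
\]
By \eqref{eq:freq} and $2\sum_kq_kQ_k=1-\sum_kq_k^2$,
\[
K\bar g=\frac{|U|^2}2\Big(B-1-\sum_kq_k^2\frac{2-h_k}{h_k}\Big)=\frac{|U|^2}2(B-\alpha_\star)>0 .
\]
In the space $\mathbb C\times\R$, and for a large constant $R$, put
\[
\psi_t=(e^{\ii t\omega},\,R/a),\qquad
\bar P^s_{t,k}=\Big((W+Q_kU)e^{\ii t\omega},\ R+\frac1R\sum_{l<k}(g_l-\bar g)\Big).
\]
Then \eqref{eq:steady} holds. Consider $h_k(\ip{\bar G^s_{t,k}}{\bar P^s_{t,k}}-\|\bar G^s_{t,k}\|^2)$, which does not depend on $t$. The first component contributes $g_k$, and the second contributes $\bar g-g_k+\mathcal O(R^{-2})$. For large $R$ the total is positive for every $k$. Choosing $\beta'<1$ close enough to $1$, (I2) gives
\begin{equation}\label{eq:coldslack}
\bar I\ge c\|u-u'\|^2\quad\text{for }t=t'\text{ and }0\le k<K .
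\end{equation}

\subsection{Growing the oscillation}

Take $t_0$, $\kappa=c_0/T$ and $r_t$ from Lemma~\ref{lem:clock}(b). Parameters $0<\epsilon<A\le1$ and $\gamma\in(0,1]$ will be fixed below. Let $A_t=0$ for $t\le t_0$, and $A_t=\min\{A,\epsilon e^{\gamma(t-t_0)}\}$ for $t>t_0$. Let $t_1$ be the first round with $A_t=A$. For $j\ge0$,
\begin{equation}\label{eq:ramp}
0\le A_t-A_{t-j}\le\gamma jA_t+\epsilon,\qquad A_{t+1}-A_t\le2\gamma A_t+3\epsilon .
\end{equation}
Define
\[
G^s_{t,k}=A_t\bar G^s_{t,k}-\mathbf 1_{k=K-1}\frac{A_{t+1}-A_t}{h_{K-1}}\psi_{t+1},\qquad
P^s_{t,k}=\sum_{j\ge0}w_jA_{t-j}\psi_{t-j}-\sum_{l<k}h_lG^s_{t,l}.
\]
These vectors vanish for $t<t_0$. By \eqref{eq:steady}, the displacement in round $t$, averaged over $s$, is $A_{t+1}\psi_{t+1}-A_t\psi_t$. So the points $P^s_{t,0}$ obey the server rule \eqref{eq:server} exactly. By \eqref{eq:ramp} and $\sum_j(j+1)|w_j|<\infty$,
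\begin{equation}\label{eq:perturb}
\|P^s_{t,k}-A_t\bar P^s_{t,k}\|+\|G^s_{t,k}-A_t\bar G^s_{t,k}\|\le C(\gamma A_t+\epsilon).
\end{equation}
The vectors $P^s_{t,k}$ and $G^s_{t,k}$ with $0\le t\le T$ span a space of dimension at most $CT$. The learning problem uses only this span.

\subsection{Prescribed trajectories}

Give half of the clients the sign $s_i=+1$ and the others $s_i=-1$. A data point of client $i$ is $(z,s_i)$, where the symbol $z$ is uniform on $Z=[4N]$. For a dataset $S$, let $\nu_i\in\R^Z$ be the empirical distribution of the symbols of client $i$. Let $\nu=\frac1m\sum_i\nu_i$, and let $V\subset Z$ be its support. Let $\mathcal C$ be the projection of $\R^Z$ that subtracts the mean coordinate.

Choose a unit vector $u_V$ for every subset $V\subset Z$ such that
\[
|\ip{u_V}{u_{V'}}|\le\frac a{8\|w\|_1}\le\frac18\qquad(V\ne V').
\]
Normalized random sign vectors in dimension $CN$ have this property with positive probability, by Hoeffding's inequality and a union bound.

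Let $\zeta=\min\{\sigma_g,1/8\}$ and $\lambda=A/(NT)$, and let $\xi\in(0,1]$ be a further parameter. For each index $(S,i,t,k)$ with $0\le t\le T$ and $0\le k<K$, prescribe a position and a gradient in five blocks. Block 2 is present only in the cold case.

\begin{center}
\begin{tabular}{llll}
\toprule
Block & Position & Gradient & Force\\
\midrule
1. Step clock & $s_i\zeta\chi^0_k$ & $\kappa_0\times$ position & $s_i\zeta$\\
2. Round clock & $(\Pi_kr_t+\chi_k)/8$ & $\kappa\times$ position & $1/8$\\
3. Encoder & $\lambda\,\mathcal C(\Pi_kr_t\nu+\chi_k\nu_i)$ & $\kappa\times$ position & $\lambda\,\mathcal C\nu_i$\\
4. Oscillator & $u_V\otimes P^{s_i}_{t,k}$ & $u_V\otimes G^{s_i}_{t,k}$ & $0$\\[2pt]
5. Memory & $\xi A\sum_{t_1\le j<t}(a-b_{t-j})\,u_V\otimes e_j$ & $-\mathbf 1_{t\ge t_1,\,k=K-1}\frac{\xi A}{h_{K-1}}u_V\otimes e_t$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

Suppose that, at each prescribed position, $\nabla F_{S_i}$ equals the prescribed gradient minus the force. Then the algorithm started at $\theta_0=0$ visits exactly these positions. This follows block by block from the definitions.

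To ensure that the risks have minimizers, we add \emph{rest points} with label $0$. At a rest point, block 3 is $0$ or $\lambda\mathcal C\nu/\kappa$ for some dataset, block 2 (if present) is $1/(8\kappa)$, and the other blocks are zero. The gradient is $\kappa$ times the position.

\subsection{Verifying the interpolation condition}

Blocks 1--3 always contribute a nonnegative amount to $I$. Block 4 contributes at least $-CA^2$. Each memory slot has norm at most $\xi A\|w\|_1$, and each memory gradient occupies one slot. So block 5 contributes at least $-C\xi^2A^2$. Consider any two prescribed pairs, and apply the first case that fits.

\smallskip\noindent\emph{Case 1: the labels $s_ik$ differ.} Block 1 contributes at least $c\zeta^2$. This suffices if $A^2\le c\zeta^2$ with a small enough constant.

\smallskip\noindent\emph{Case 2: blocks 4 and 5 contribute zero by (I1).} This happens if $(t,V)=(t',V')$. It also happens if each index is a rest point or lies in a round before $t_0$, and in the warm case if $k=0$.

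\smallskip\noindent\emph{Case 3: the cold case, with $t\ne t'$ or with one rest point.} By Lemma~\ref{lem:clock}(b), the round clocks differ by at least $c$. So block 2 contributes at least $c/T$. This suffices if $A^2\le c/T$ with a small enough constant.

\smallskip\noindent\emph{Case 4: all remaining pairs.} Here the labels agree, $(t,V)\ne(t',V')$ and $\max\{t,t'\}\ge t_0$. Moreover, \eqref{eq:warmslack} or \eqref{eq:coldslack} applies with $u=A_tu_V$ and $u'=A_{t'}u_{V'}$. Put $\hat A=\max\{A_t,A_{t'}\}$. The unit vectors involved have inner product at most $1-c$, so $\bar I\ge c\hat A^2$. Since $I$ is a quadratic form, \eqref{eq:perturb} shows that block 4 contributes at least
\[
c\hat A^2-C(\gamma\hat A+\epsilon)(\hat A+\epsilon)\ge c_1\hat A^2-C_1\epsilon^2,
\]
once $\gamma$ is a small enough constant. Block 5 contributes zero unless $\hat A=A$. So for a small enough constant $\xi$, the term $c_1\hat A^2$ absorbs it.

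The encoder pays for the remaining term $C_1\epsilon^2$. If $t\ne t'$, take a symbol outside $V\cup V'$. The encoder coordinates at this symbol differ by $\lambda\Pi_k|r_t-r_{t'}|/(4N)\ge c\lambda/N$. If $t=t'$, then $r_t\ge c$, and $\mathcal C$ subtracts the same mean from both vectors. The coordinates at a symbol lying in exactly one of $V,V'$ then differ by at least $\lambda\Pi_kr_t/N\ge c\lambda/N$. In both situations block 3 contributes at least $c\lambda^2/(N^2T)$. This suffices if $\epsilon=c\lambda/(N\sqrt T)$ with a small enough constant.

\smallskip
We now fix $\gamma$, then $\xi$, then
\[
A^2=c\zeta^2\quad\text{(warm case)},\qquad A^2=c\min\{\zeta^2,1/T\}\quad\text{(cold case)},
\]
and finally $\epsilon$. Since $A/\epsilon=CN^2T^{3/2}$, we have $t_1\le C\log(NT)$. Every prescribed gradient has norm at most $\zeta/4+1/8+CA\le1/4$. Lemma~\ref{lem:interp} gives a convex, $\beta'$-smooth, $\frac14$-Lipschitz function $M$. It serves all datasets at once and does not depend on the realized sample.

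\subsection{The loss and its risks}

For $z\in Z$, define a closed convex subset of the memory block by
\[
\mathcal Q_z=\big\{x:\ \ip x{u_V\otimes e_j}\le\xi Aa/8\ \text{ for all $j$ and all }V\not\ni z\big\}.
\]
Let $\varphi(y)=\frac{1-\beta'}2y^2$ on $[0,1/4]$, continued linearly with the same derivative. The function $\varphi(\dist(\cdot,\mathcal Q_z))$ is a Moreau envelope of a multiple of the distance. It is convex, $(1-\beta')$-smooth and $\frac18$-Lipschitz. Writing $\theta^{(j)}$ for block $j$, define
\[
\ell(\theta;(z,s))=M(\theta)-s\zeta\theta^{(1)}-\tfrac18\theta^{(2)}-\lambda\ip{\mathcal Ce_z}{\theta^{(3)}}+\varphi\big(\dist(\theta^{(5)},\mathcal Q_z)\big),
\]
omitting the term in $\theta^{(2)}$ in the warm case. This loss is convex, $1$-smooth and $1$-Lipschitz. Also $F_i-F=-s_i\zeta\theta^{(1)}$, so Assumption 3 holds. The dimension is at most $CNT$.

Fix $S$, with support $V$. If $z\in V$, every constraint of $\mathcal Q_z$ involves a set other than $V$. By the choice of the vectors $u_V$, all memory positions prescribed for $S$ lie in $\mathcal Q_z$. So on training points the last term of the loss has zero value and zero gradient along the trajectory. The algorithm therefore follows the prescribed trajectory. The gradients of $F$ and $F_S$ vanish at the corresponding rest points. In the warm case, this shows that $\theta_0=0$ minimizes $F$, with $M\ge M(0)=0$ and $\min F=0$.

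Let $\hat\theta=\sum_lp_l\theta_l$ be a convex combination with $\sum_{l\ge t}p_l\ge1/2$. By convexity, $\hat\theta^{(5)}\in\mathcal Q_z$ for all $z\in V$. For $t_1\le j<t$,
\[
\ip{\hat\theta^{(5)}}{u_V\otimes e_j}=\xi A\sum_{l>j}p_l(a-b_{l-j})\ge\xi A\Big(\frac a2-\sum_{l>j}p_l|b_{l-j}|\Big).
\]
Summed over $j$, the subtracted terms total at most $\sum_{l\ge1}|b_l|<\infty$. Hence all but $C$ of these coordinates are at least $\xi Aa/4$. The vectors $u_V\otimes e_j$ are orthonormal, so for $z\notin V$ and $t\ge C\log(NT)$,
\[
\dist(\hat\theta^{(5)},\mathcal Q_z)^2\ge(\xi Aa/8)^2(t-t_1-C)\ge cA^2t .
\]
A fresh symbol lies outside $V$ with probability at least $3/4$. Thus the last term of the loss has empirical mean zero and population mean at least $c\min\{A^2t,1\}$.

The only other contribution to $F-F_S$ is $\lambda\ip{\mathcal C\nu}{\hat\theta^{(3)}}$. Its absolute value is at most $\lambda^2/\kappa\le CA^2/T$, which is absorbed because $T\ge t$ exceeds a large constant. Hence
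\[
F(\hat\theta)-F_S(\hat\theta)\ge c\min\{A^2t,1\}.
\]
In the cold case, taking $t=T$ proves Theorem~\ref{thm:exact}(ii).

In the warm case the right side is at least $c\min\{\sigma_g^2t,1\}$. Since $M\ge0$, the same bound holds for $F(\hat\theta)-\min F$. Finally, the values of $M$ given by Lemma~\ref{lem:interp} yield
\[
F_S(\theta_l)-\min F_S=\frac{\lambda^2\|\mathcal C\nu\|^2}{2\kappa}(1-\kappa r_l)^2\le\frac{CA^2}{N^2}\le\frac1N
\]
when the constant in $A$ is small. Convexity extends this bound to $\hat\theta$, which proves Theorem~\ref{thm:warm}. \qed

\section{Analysis of FedSWA for $\alpha>4/3$}

\subsection{Divergence: Theorem~\ref{thm:opt}(ii)}\label{app:cones}

We construct a client whose local training turns the vector $e_1$ through nearly $120^\circ$ with almost no loss of length. In $\R^4$, let
\[
p=\big(\tfrac14,\tfrac{\sqrt3}4,0,0\big),\qquad g=\big(-\tfrac{\sqrt3}2,\tfrac12,0,0\big),\qquad g'=\big(\tfrac{\sqrt3}2,\tfrac12,0,0\big).
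\]
Then $\ip pg=0$, $\ip p{g'}=\sqrt3/4$ and $\ip g{g'}=-1/2$. For an integer $J\ge3$ and $0\le j\le J$, put $\phi_j=\pi j/J$, $R_j=\frac{\sqrt3}2\cos^j(\pi/J)$, and
\[
q_j=\sin\phi_j\,g+\cos\phi_j\,e_3,\qquad q'_j=\sin\phi_j\,g'+\cos\phi_j\,e_4,\qquad
x_j=p+R_j(-\cos\phi_j\,g+\sin\phi_j\,e_3).
\]
Thus $x_0=e_1$ and $\|x_j\|\le1$. Define nested convex cones
\[
\mathcal K_j=\{x:\ \ip{q_l}x\ge0\text{ and }\ip{q'_l}x\ge0\text{ for }1\le l\le j\}.
\]
We have
\[
\ip{q_l}{x_j}=R_j\sin(\phi_j-\phi_l),\qquad\ip{q'_l}{x_j}=\sin\phi_l\Big(\frac{\sqrt3}4+\frac{R_j}2\cos\phi_j\Big)\ge0,
\]
so $x_j\in\mathcal K_j$. Also $x_j$ is the projection of $x_{j-1}$ onto the half-space $\{\ip{q_j}x\ge0\}$. It is therefore the projection of $x_{j-1}$ onto $\mathcal K_j$. The first coordinate of $x_J$ is $\frac14-\frac34\cos^J(\pi/J)$, which tends to $-1/2$ as $J\to\infty$.

For $0<\mu\le1/8$, let
\[
f_+(x)=\frac12\sum_{j=1}^J\mu^j\dist(x,\mathcal K_j)^2 .
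\]
This function is convex, $\frac14$-smooth, positively homogeneous of degree two, and minimized at $0$. We claim that long gradient descent from $e_1$ ends near $x_J$.

Fix $\Theta\ge1$ and let $\tau_0=\sum_{j=1}^J(\Theta\mu^{-j}+1)$. A schedule with $\tau>\tau_0$ begins with $J$ consecutive phases, where phase $j$ has total step size in $[\Theta\mu^{-j},\Theta\mu^{-j}+1]$. In phase $j$, compare with the recursion $x\leftarrow x-h_k\mu^j(x-x_j)$ started at $x_{j-1}$. It stays on the segment $[x_{j-1},x_j]\subset\mathcal K_{j-1}$ and ends within $e^{-\Theta}$ of $x_j$.

On this segment, the terms of $f_+$ with index below $j$ have zero gradient, and term $j$ has gradient $\mu^j(x-x_j)$. The remaining terms have total gradient at most $2\mu^{j+1}$. True gradient steps are nonexpansive, so each phase adds at most $2\mu(\Theta+1)+e^{-\Theta}$ to the error. After the last phase the error cannot grow, because $x_J$ minimizes $f_+$. The endpoint is therefore within $J(2\mu(\Theta+1)+e^{-\Theta})$ of $x_J$.

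Write $-\vartheta$ for the first coordinate of the endpoint. Choose $J$ large, then $\Theta$ large, then $\mu$ small. Since $\alpha>4/3$, we can make $\vartheta$ close enough to $1/2$ that
\[
\Gamma:=\alpha(1+\vartheta)-1>1
\]
for every schedule with $\tau>\tau_0$.

Let the second client have loss $f_-(y_1,y_2,y_3,y_4)=f_+(y_1,-y_2,-y_3,-y_4)$. From $e_1$, the average endpoint of the two clients is then exactly $-\vartheta e_1$. The function $f_+$ is invariant under $(y_1,y_2,y_3,y_4)\mapsto(-y_1,y_2,y_4,y_3)$, which exchanges $q_j$ and $q'_j$. Together with homogeneity, this shows that a round sends $ye_1$ to $-\vartheta ye_1$ for every real $y$. Hence $\theta_{t+1}=-\Gamma\theta_t$ on the line $\R e_1$. \qed

\subsection{Identically distributed clients: Theorem~\ref{thm:three}(iii)}\label{app:iid}

We use the first two rounds to locate a copy of $\R^4$ on which half of the empirical client losses equal $f_+$ and the others equal $f_-$.

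All clients sample uniformly from an alphabet $Z$ of size $(NT)^2$. Call $S$ \emph{good} if its $N$ symbols are distinct. This has probability at least $1-T^{-2}$. For good $S$, choose a map $Y_S:Z\to\{+,-,0\}$ that is $+$ on half of the sets $S_i$, $-$ on the other sets, and $0$ elsewhere. We make this choice depend only on the unordered family $\{S_1,\dots,S_m\}$.

Let $\kappa=\kappa_0/(\alpha(T+1))$, and define $\Pi_k$, $\chi_k$, $r_t$, $\nu_i$, $\nu$ and $\mathcal C$ as before. The scalar iterates $\Pi_kr_t+\chi_k$ stay in $[0,1/(4\kappa)]$ for $t\le T$. Each local step increases them by at least $h_{\min}/2$, and extrapolation increases them further. So their values at distinct $(t,k)$ with $k<K$ are at least $h_{\min}/2$ apart.

For good $S$ and each $(i,t,k)$ with $t\le T$ and $k<K$, prescribe three blocks. A \emph{kick by $x$} means adding $-x/h_{K-1}$ to the prescribed gradient at the last local step.
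\begin{enumerate}
\item The \emph{encoder} has position $\frac18\mathcal C(\Pi_kr_t\nu+\chi_k\nu_i)$, gradient $\kappa$ times the position, and force $\frac18\mathcal C\nu_i$.
\item The \emph{register} has one coordinate for each $n$-subset of $Z$. It starts at zero, and its gradient is $\kappa$ times the position. In round $0$, client $i$ also kicks it by $\epsilon_1e_{S_i}$. So it starts round $1$ at $\frac{\alpha\epsilon_1}m\sum_ie_{S_i}$, and it only shrinks afterwards.
\item The \emph{main block} has one copy $\theta^Y\in\R^4$ for each map $Y:Z\to\{+,-,0\}$. Its only nonzero prescribed gradient is a kick by $\epsilon e_1$ in copy $Y_S$, made by every client in round $1$. Its position is zero until this kick. From round $2$ on, copy $Y_S$ follows the dynamics of Appendix~\ref{app:cones} from $\alpha\epsilon e_1$, and the other copies stay at zero.
\end{enumerate}
Take $\epsilon=\Gamma^{2-T}/(4\alpha)$. Then $\|\theta^{Y_S}_T\|=1/4$, and all positions in the main block have norm at most $1/4$.

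We check $I\ge0$ with $\beta'=1/2$. If two pairs have the same register kick, possibly none, the register satisfies the bound in (I3). If they have the same main kick, possibly none, the main block contributes zero. Otherwise these blocks contribute at least $-C\epsilon_1^2$ and $-C\epsilon$, respectively. Kicks can differ in only three ways.
\begin{itemize}
\item The times $(t,k)$ differ. A symbol unseen in both datasets shows that the encoders are at least $c/|Z|$ apart.
\item Both times are $(0,K-1)$ and the clients' sets differ. Since $K\ge2$, the encoders are at least $c/n\ge c/|Z|$ apart.
\item Both times are $(1,K-1)$ and the families of sets differ. There is no register kick, and the registers are at least $c\epsilon_1/m$ apart.
\end{itemize}
By (I3), it suffices to take $\epsilon_1^2=c\kappa/|Z|^2$ and to have $\epsilon\le c\kappa\epsilon_1^2/m^2$. The latter holds when $T\ge C\log(NT)$. Lemma~\ref{lem:interp} gives a convex, $\frac12$-smooth, $\frac14$-Lipschitz function $M$ with $M(0)=0$ and $\nabla M(0)=0$.

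Let $f_0=\frac14\|\cdot\|^2$ and $H_z(\theta)=\sum_Yf_{Y(z)}(\theta^Y)$. Let $\tilde H_z$ be the infimal convolution of $H_z$ with $\frac12\|\cdot\|$. It is nonnegative, convex, $\frac12$-smooth and $\frac12$-Lipschitz. It agrees with $H_z$ in value and gradient wherever $\|\nabla H_z\|\le1/2$, which includes all prescribed positions. Define
\[
\ell(\theta;z)=M(\theta)-\tfrac18\ip{\mathcal Ce_z}{\theta^{\mathrm{enc}}}+\tilde H_z(\theta),
\]
where $\theta^{\mathrm{enc}}$ is the encoder block. Assumptions 1--3 hold with $\sigma_g=0$, and $\nabla F(0)=0$. For good $S$, the algorithm started at $\theta_0=0$ follows the prescribed trajectory.

At $\theta_T$, a training symbol has $\tilde H_z\le\frac18\cdot\frac1{16}$, and an unseen symbol has $\tilde H_z=\frac14\cdot\frac1{16}$. Unseen symbols have probability at least $3/4$. The linear term adds $r_T\|\mathcal C\nu\|^2/64\ge0$ to $F-F_S$. So $F(\theta_T)-F_S(\theta_T)\ge1/256$ for good $S$.

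For any $S$, we have $\|\theta_T\|\le\alpha\tau T$ and $\ell(0;z)=0$, so $F(\theta_T)-F_S(\theta_T)\ge-2\alpha\tau T$. Therefore
\[
\gen(\theta_T)\ge\frac{1-T^{-2}}{256}-\frac{2\alpha\tau}T\ge\frac1{300}
\]
when $T\ge C\log(NT)$ with $C$ large enough. \qed

\end{document}
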